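# A sharp threshold for multistable locking in all-to-all Kuramoto networks with Hebbian adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jüttner and Martens found that two Kuramoto oscillators, whose coupling relaxes to $1+a\cos(\text{phase difference})$, can have two stable locked states only if the adaptivity satisfies $|a|>1$. We ask whether more oscillators with freely chosen frequencies can lower this threshold. We treat all-to-all networks with this symmetric rule and no phase-lag, and "stable" means linearly stable. For positive (Hebbian) adaptivity the threshold cannot be lowered: if $0\le a\le 1$, there is at most one stable locked state for every network size $N$ and all frequencies. On this range, the locking region also grows strictly with $a$ in every direction of frequency space. For negative adaptivity the threshold can be lowered: if $-1<a\le-0.6051$, the adaptation rate is at least $2$ and $N$ is large, an open set of frequencies supports exponentially many stable locked states. Uniqueness still holds for $-1/40\le a<0$. The exact negative threshold remains open.

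> With fixed all-to-all coupling, Kuramoto oscillators can lock stably in at most one way. A network that learns may instead hold many locked patterns. We determine exactly how much Hebbian adaptivity this takes, and find that the answer for two oscillators is the answer for any number. With fast anti-Hebbian learning, large networks need less adaptivity than a pair does.

## I. Introduction

In an adaptive oscillator network, the coupling strengths respond to the phases that they steer. This feedback can reinforce several phase patterns at the same parameter values, which gives the network a simple form of memory [2,3].

Jüttner and Martens [1] introduced an adaptivity $a$ that measures the distance from the classical Kuramoto model. For two oscillators and a symmetric learning rule, they showed that coexisting stable locked states require $a$ to lie beyond cusp points at $a=\pm1$. They also found that positive adaptivity widens the locking region. Their simulations of 50 oscillators with a symmetric frequency distribution suggested a similar picture for $a>0$.

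A larger network has much more freedom than a pair, since its frequencies may be skewed or multimodal. It might therefore become multistable at smaller adaptivity. This is known to be impossible without adaptation [4,5], and for identical frequencies with $0\le a<1$ [6]. When adaptation and heterogeneity are both present, a stable state may contain pairs of oscillators that destabilize each other, and the usual convexity arguments fail.

For the all-to-all model with the symmetric rule and no phase-lag, we prove that $a=1$ is the exact positive threshold for every $N$ (Theorem 1). We also prove that raising $a$ within $[0,1]$ always improves synchronizability (Theorem 2). The main step is to show that a stable locked state can be lost only in a nondegenerate saddle-node bifurcation, which always opens in the same direction. For negative adaptivity and adaptation rate at least $2$, we construct large networks that beat the two-oscillator threshold (Theorem 3).

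Section II sets up the model. Section III treats linear stability, then positive and negative adaptivity. Section IV compares the results with earlier work, and the Appendix proves an elementary inequality.

## II. Model

### A. Governing equations

We study the model of Ref. [1] with phase-lag and adaptation shift $\alpha=\beta=0$:

$$
\dot\phi_l=\omega_l+\frac1N\sum_{m\ne l}\kappa_{lm}\sin(\phi_m-\phi_l),\qquad
\dot\kappa_{lm}=\varepsilon\big(1+a\cos(\phi_l-\phi_m)-\kappa_{lm}\big).\tag{1}
$$

Here $N\ge2$ and $\varepsilon>0$. In a rotating frame we may assume $\sum_l\omega_l=0$.

A *locked state* has constant phase differences and constant weights. Its weights are $1+a\cos(\phi_l-\phi_m)$, its common frequency is zero, and its phases solve

$$
\Phi_l(\phi):=\frac1N\sum_m\Gamma(\phi_l-\phi_m)=\omega_l,\qquad \Gamma(\theta)=\sin\theta+\frac a2\sin2\theta.\tag{2}
$$

We identify states that differ by a common phase shift. A locked state is *stable* if all eigenvalues of the Jacobian of (1), apart from one zero due to this symmetry, have negative real part.

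For an even function $g$, let $\mathcal L[g]$ be the symmetric matrix with

$$
y^{\mathsf T}\mathcal L[g]\,y=\frac1N\sum_{l<m}g(\phi_l-\phi_m)(y_l-y_m)^2.\tag{3}
$$

The Jacobian of $\Phi$ is $H=\mathcal L[w]$, where $w(\theta)=\cos\theta+a\cos2\theta$. We write $H\ge0$ if $H$ is positive semidefinite, and $H>0$ if in addition its only null vectors are the constants.

### B. Order parameters

Let $\langle\cdot\rangle$ denote the average over the oscillators, and let $Z_k=\langle e^{ik\phi}\rangle$. We shift the phases so that $Z_1=R\ge0$, and write $Z_2=C+iS$. The restoring stiffness felt by an oscillator at phase $\psi$ is

$$
f(\psi):=\langle w(\psi-\phi)\rangle=R\cos\psi+a(C\cos2\psi+S\sin2\psi).\tag{4}
$$

Since $Z_2-R^2=\langle(e^{i\phi}-R)^2\rangle$, the triangle inequality gives

$$
|Z_2-R^2|\le1-R^2,\qquad\text{equivalently}\qquad |Z_2|^2\le1-2R^2(1-C).\tag{5}
$$

For $a\ge0$ it follows that

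$$
C\ge2R^2-1,\qquad f(\psi)\le R\cos\psi+a(1-2R^2\sin^2\psi).\tag{6}
$$

The reflection $\phi\mapsto-\phi$ preserves $H$, $R$ and $C$, and reverses the sign of $S$.

## III. Analysis

### A. Stability analysis

We first eliminate the weights by a Schur complement, as Bronski et al. [7] did for the rule without offset.

**Lemma 1.** *A stable locked state has $H>0$. The converse holds if $a\ge0$, and also if $-1<a<0$ and $\varepsilon\ge2$.*

*Proof.* Put $L=\mathcal L[\cos+a\cos^2]$ and $G=\mathcal L[\sin^2]$, so that $H=L-aG$. The Jacobian of (1) has diagonal blocks $-L$ and $-\varepsilon I$, and its off-diagonal blocks have product $\varepsilon aG$. Its characteristic polynomial is therefore

$$
(\lambda+\varepsilon)^{N(N-2)}\det\big[\lambda^2+\lambda(\varepsilon+L)+\varepsilon H\big].
$$

The constant vectors contribute $\lambda(\lambda+\varepsilon)$. On their orthogonal complement, the bracket is positive definite for large real $\lambda$. If $H>0$ fails, the bracket is thus singular at some $\lambda\ge0$.

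If $H$ and $\varepsilon+L$ are both positive definite on this complement, every root solves a scalar quadratic with positive coefficients, and so has negative real part. It remains to note that $L\ge H$ for $a\ge0$, and that $L\ge-(1+|a|)$ in general. ∎

For $a>-1$, the condition $H\ge0$ has two immediate consequences. The diagonal entries give

$$
f(\phi_l)=H_{ll}+w(0)/N>0.\tag{7}
$$

Adding the forms (3) for $y=\cos\phi$ and $y=\sin\phi$, a standard test [9], gives $\sum_{l,m}w(\phi_l-\phi_m)\,(1-\cos(\phi_l-\phi_m))\ge0$. In terms of order parameters this reads

$$
I(a):=(2-a)R^2+(2a-1)|Z_2|^2-a|Z_3|^2-1\ge0.\tag{8}
$$

### B. Positive adaptivity ($0\le a\le1$)

Call a configuration *antipodal* if it consists of two nonempty groups exactly $\pi$ apart. Call it *admissible* if $H\ge0$ and it is not antipodal. Since $w(\pi)=a-1\le0$, every configuration with $H>0$ is admissible.

#### 1. Location of the phases

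**Lemma 2.** *An admissible configuration has $|\phi_l|<\pi/2$ for all $l$, and $R^2\ge\min\{1/(2-a),\,2/3\}$.*

*Proof.* *Confinement for $a\le2/3$.* If $a\le1/2$, then (8) gives $R^2\ge1/(2-a)$. If $1/2\le a\le2/3$, it gives $R^2\ge(2-2a)/(2-a)$. In both cases $R^2\ge1/2$.

The bound on $f$ in (6) is convex in $\cos\psi$. It equals $a(1-2R^2)\le0$ at $\cos\psi=0$, and $a-R<0$ at $\cos\psi=-1$. Hence (7) forces $\cos\phi_l>0$.

*Confinement for $a>2/3$.* If $R=0$, then (8) forces $|Z_2|=1$, and the configuration is antipodal. So $R>0$. Insert (5) into (8), divide by $R^2$, and use $R^2\le(1+C)/2$ to obtain

$$
2(2a-1)(1-C)+\frac{4(1-a)}{1+C}\le2-a.
$$

The left side decreases with $C$ and exceeds $2-a$ at $C=1/3$. Thus $C>1/3$. In particular $f(\pm\pi/2)<0$, so no oscillator sits at $\pm\pi/2$.

Consider two oscillators at circular distance $\theta$ whose phases have cosines of opposite sign, and suppose $\cos\theta\ge2/5$. After a reflection, their phases are $\pi/2-u$ and $\pi/2+v$, with $u,v>0$ and $u+v=\theta$. By (7),

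$$
0<\sin2v\,f(\tfrac\pi2-u)+\sin2u\,f(\tfrac\pi2+v)=2R\sin u\sin v\,(\cos v-\cos u)-aC\sin2\theta.
$$

Put $k_0=\sin\frac\theta2$ and $k=\sin\frac{u-v}2$. The first term on the right is

$$
4Rk_0k(k_0^2-k^2)\le\frac{2}{3\sqrt3}(1-\cos\theta)^2<0.39\sin\theta\cos\theta.
$$

The last step uses $1-\cos\theta\le\frac32\cos\theta$ and $1-\cos\theta\le\sqrt{3/7}\,\sin\theta$. But $aC\sin2\theta>\frac49\sin\theta\cos\theta$, a contradiction.

Every such pair therefore has $\cos\theta<2/5$. The function $w$ is convex in $\cos\theta$, negative at $2/5$ and nonpositive at $-1$. So $w(\theta)\le0$, strictly unless $\theta=\pi$. Apply (3) to the indicator of the oscillators with negative cosine. If there are any, all such pairs must have $\theta=\pi$, and the configuration is antipodal.

*The bound on $R$ for $a\ge1/2$.* For a fixed configuration $I$ is affine, so $I(1/2)\ge0$ or $I(1)\ge0$. The first alternative gives $R^2\ge2/3$ directly.

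The second alternative and (5) give $2C-1\ge0$ and $|Z_3|\le Rv$, where now $v=\sqrt{2C-1}$. All cosines are positive, so the Cauchy–Schwarz inequality yields

$$
\operatorname{Re}Z_3=4\langle\cos^3\phi\rangle-3R\ge\frac{(1+C)^2}{R}-3R.
$$

Hence

$$
R^2\ge\frac{(3+v^2)^2}{4(3+v)}\ge\frac{9+6v^2}{12+4v}>\frac23.\qquad∎
$$

In particular, admissible configurations have $C\ge0$ and $|S|\le1/2$.

#### 2. The critical mode

Call an admissible configuration *critical* if $H$ has a nonconstant null vector. To describe this vector, define

$$
\chi(\psi)=2\sin\psi-\tan\frac\psi2,\qquad\text{so that}\qquad \chi(\psi)\sin\psi=\cos\psi-\cos2\psi.
$$

For $|\psi|\le2\pi/3$, the maximum of $\chi^2$ is $6\sqrt3-9$, attained at $\cos\psi=(\sqrt3-1)/2$. Thus $|\chi|<6/5$ there.

**Lemma 3.** *At a critical configuration, $\ker H$ is spanned by the constants and one vector $x$ with*

$$
\langle x\,w(\phi)\rangle=0,\qquad x_l\sin\phi_l\ge0,\qquad\langle x\sin\phi\rangle=1.\tag{9}
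$$

*Moreover, $x_l=P(\phi_l)/f(\phi_l)$, where*

$$
P(\psi):=\langle x\,w(\psi-\phi)\rangle=h(\psi)\sin\psi,\qquad h=1+A\cos\psi+\eta\chi(\psi),\tag{10}
$$

*with $0\le A\le4a$ and $|\eta|\le\eta_a:=\dfrac{6a}{5(1+a)}$.*

*Proof.* Since $\langle w(\phi)\rangle=f(0)>0$, we can add a constant to any null vector to achieve $\langle x\,w(\phi)\rangle=0$. Let $x\ne0$ be such a null vector. Consider the kernel

$$
\begin{aligned}
K(\psi,\psi')&:=w(\psi-\psi')-\frac{w(\psi)w(\psi')}{1+a}\\
&=\sin\psi\sin\psi'\Big[1+4a\cos\psi\cos\psi'+\frac a{1+a}\chi(\psi)\chi(\psi')\Big].
\end{aligned}\tag{11}
$$

By Lemma 2, the bracket is positive at all pairs of phases.

The matrix $\tilde H_{lm}=f(\phi_l)\delta_{lm}-K(\phi_l,\phi_m)/N$ is $H$ plus a positive semidefinite matrix of rank one, and $\tilde Hx=0$. In particular, $x_l=0$ whenever $\phi_l=0$.

Suppose the numbers $x_l\sin\phi_l$ took both signs. Replacing $x_l$ by $|x_l|\operatorname{sgn}\phi_l$ would then make $x^{\mathsf T}\tilde Hx$ negative, which is impossible. So they have one sign, and $\langle x\sin\phi\rangle\ne0$. This linear functional is thus injective on the null vectors with $\langle x\,w(\phi)\rangle=0$, so they form a line. Rescaling gives (9).

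The equation $Hx=0$ reads $f(\phi_l)x_l=P(\phi_l)$. Finally, $P(\psi)=\langle xK(\psi,\phi)\rangle$, so (11) gives (10) with

$$
A=4a\langle x\sin\phi\cos\phi\rangle,\qquad \eta=\frac a{1+a}\langle x\sin\phi\,\chi(\phi)\rangle.
$$

The bounds on $A$ and $\eta$ follow from (9). ∎

#### 3. Direction of the saddle-node bifurcation

For $0<\psi<\pi/2$ with $f(\psi)>0$, write $c=\cos\psi$, $s=\sin\psi$, $n=1/c$ and $\tau=s/c$. Define

$$
\Lambda=\frac{R+aCn^3}{nf},\qquad \Pi=(\tau^2+2+\Lambda)h+3\tau h'.
$$

From (4) we compute

$$
f'\sin2\psi-2f\cos2\psi=-2(Rc^3+aC),\qquad\text{that is,}\qquad \frac{f'}f=\frac{1-\tau^2-\Lambda}\tau.\tag{12}
$$

Together with $P=sh$, this gives

$$
P'f-f'P=cf\,\big[(\tau^2+\Lambda)h+\tau h'\big],\qquad 3P'f-f'P=cf\,\Pi.\tag{13}
$$

**Lemma 4.** *At a critical configuration, $\Pi>0$ for every such $\psi$. If $a\le1/2$, then also $\Lambda\ge1/2$.*

The Appendix derives this from the bounds in Lemmas 2 and 3. Negative $\psi$ is covered by reflection.

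**Lemma 5.** *At a critical configuration:*

1. *$T:=x\cdot\Phi''(\phi)[x,x]<0$;*
2. *$x\cdot\Phi>0$;*
3. *$x\cdot\partial_a\Phi>0$, provided $a>0$.*

*Proof.* *Part 1.* Since $w'$ is odd,

$$
T=\frac1N\sum_{l,m}w'(\phi_l-\phi_m)\,(x_l^3-3x_l^2x_m)=-\sum_lx_l^2\,\frac{3P'f-f'P}{f}(\phi_l).
$$

This is negative by (13) and Lemma 4.

*Part 2.* We have $\partial_a\Phi_l=\frac12(C\sin2\phi_l-S\cos2\phi_l)$ and $\Phi_l=R\sin\phi_l+a\,\partial_a\Phi_l$. Use (9) and the identity $(1+a)\cos2\psi=w(\psi)-\chi(\psi)\sin\psi$ to obtain

$$
x\cdot\partial_a\Phi=\sum_lx_l\sin\phi_l\,B(\phi_l),\qquad x\cdot\Phi=\sum_lx_l\sin\phi_l\,\big[R+aB(\phi_l)\big],\tag{14}
$$

where

$$
B(\psi)=C\cos\psi+\frac{S\chi(\psi)}{2(1+a)}.
$$

Now $aB\ge-0.15>-R$, which proves part 2.

*Part 3 for $a\ge1/2$.* Here $R^2\ge2/3$, so (5) gives $|S|\le C/\sqrt3$ and $R\le\sqrt6\,C\le4.9\,aC$.

Suppose $B\le0$ at some phase $\psi$. After a reflection, $\psi>0$ and $-S\ge\frac52Cc$. It follows that $c\le0.231$ and $s\ge0.97$. Then

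$$
f(\psi)\le Rc-aC(1-2c^2+5sc^2)\le aC\,(4.9c-1-2.85c^2)<0,
$$

contrary to (7). So $B(\phi_l)>0$ for all $l$, and (14) applies.

*Part 3 for $0<a\le1/2$.* By (12), $f/\sin2\psi$ decreases on $(0,\pi/2)$. Together with reflection, this shows that $f>0$ on the whole interval spanned by the phases. Since $|\eta|\le2/5$, $|\chi'|\le3/2$ and $\Lambda\ge1/2$,

$$
(\tau^2+\Lambda)h+\tau h'=(\tau^2+\Lambda)(1+\eta\chi)+\tau\eta\chi'+A\Lambda c\ge0.52(\tau^2+\tfrac12)-0.6\tau>0.
$$

By (13), $x_l$ is therefore a strictly increasing function of $\phi_l$.

We next claim that

$$
\sin2\theta>\frac4\pi\,\theta\,w(\theta)\qquad(0<\theta<\pi).\tag{15}
$$

Both sides are affine in $a$, so it suffices to check the weak inequality at $a=0$ and the strict one at $a=1/2$. At $a=0$, the difference is $2\cos\theta\,(\sin\theta-2\theta/\pi)\ge0$. At $a=1/2$, use $w\le\frac32\cos^2\theta$ and $\tan\theta>\theta$ for $\theta<\pi/2$, and use $w\le-\frac12$ for $\theta\ge\pi/2$.

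Summing (15) over pairs gives

$$
x\cdot\partial_a\Phi=\frac1{2N}\sum_{\phi_l>\phi_m}(x_l-x_m)\sin2(\phi_l-\phi_m)>\frac2\pi\,\phi^{\mathsf T}Hx=0.\qquad∎
$$

#### 4. The locking region

Write $\omega=\sigma\nu$. The nonzero vector $\nu$ has zero mean and fixes the shape of the frequency distribution, while $\sigma\ge0$ sets its width.

**Theorem 1.** *Let $N\ge2$, $\varepsilon>0$ and $0\le a\le1$. For every $\nu$ there is a threshold $\sigma_c(\nu,a)\in(0,\infty)$, independent of $\varepsilon$, such that (1) has exactly one stable locked state for $0\le\sigma<\sigma_c$ and none for $\sigma\ge\sigma_c$. These states form a single branch, which starts at the in-phase state and ends in a nondegenerate saddle-node of (2).*

*The bound on $a$ is sharp. For $a>1$ and sufficiently small $\omega$, there are at least $2^{N-1}$ stable locked states.*

**Theorem 2.** *For every $N\ge2$ and every $\nu$, the threshold $\sigma_c(\nu,a)$ is strictly increasing in $a\in[0,1]$.*

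*Proof of Theorems 1 and 2.* By Lemma 1, we must count the solutions of (2) with $H>0$. By the implicit function theorem, these lie on smooth branches in either parameter, and two branches that meet coincide.

*Ends of branches.* By Lemma 2, any limit of such solutions has $H\ge0$, $R^2\ge1/2$ and $\cos\phi_l\ge0$. It is therefore admissible. By compactness, a branch can be continued unless it accumulates at a critical configuration $\phi^*$, say at parameters $(\sigma^*,a^*)$.

At this point $\sigma^*x\cdot\nu=x\cdot\Phi>0$, so $\sigma^*>0$ and $x\cdot\nu>0$. The null space is one-dimensional modulo phase shifts. Lyapunov–Schmidt reduction then shows that, when one parameter varies, the nearby solutions form a curve $\phi=\phi^*+\xi x+O(\xi^2)$ with

$$
\sigma-\sigma^*=\frac{T\xi^2}{2\,x\cdot\nu}+O(\xi^3)\quad\text{at fixed }a,\tag{16}
$$

$$
a-a^*=-\frac{T\xi^2}{2\,x\cdot\partial_a\Phi}+O(\xi^3)\quad\text{at fixed }\sigma,\text{ if }a^*>0.\tag{17}
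$$

By Lemma 5, the first curve lies in $\sigma\le\sigma^*$ and the second in $a\ge a^*$. On each curve $x^{\mathsf T}Hx=T\xi+O(\xi^2)$. The critical eigenvalue thus changes sign, and one half of the curve has $H>0$.

*Uniqueness.* Start from any solution with $H>0$ and decrease $\sigma$. By (16), no critical configuration can be approached from larger $\sigma$. The branch therefore reaches $\sigma=0$ with $H>0$.

There $\Phi=0$, all phase differences are below $\pi$, and $\Gamma>0$ on $(0,\pi)$. The equation for the largest phase forces all phases to agree. Hence every stable state lies on the branch through the in-phase state, which itself has $H>0$.

This branch exists on a maximal interval $[0,\sigma_c)$, which is bounded because $\Phi$ is. It ends at a critical configuration, with local form (16).

*Sharpness.* For $a>1$, both $w(0)$ and $w(\pi)$ are positive. All $2^{N-1}$ configurations with phase differences in $\{0,\pi\}$ are then stable at $\omega=0$, and they persist for small $\omega$.

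*Monotonicity.* Now fix $\sigma$ and increase $a$. By (17), no critical configuration can be approached from smaller $a$, so a stable state persists up to $a=1$. Thus $\sigma_c$ is nondecreasing.

If $0<a<1$ and $\sigma=\sigma_c(\nu,a)$, then (17) also supplies a stable state at every slightly larger adaptivity. The increase is therefore strict. ∎

### C. Negative adaptivity ($a<0$)

Write $b=-a$. Let $b_*=0.6050\ldots$ be the unique positive root of

$$
Q(b)=16b^5+8b^3-4b^2-b-1.
$$

#### 1. Multistability below the two-oscillator threshold

**Theorem 3.** *Let $b_*<b<1$ and $\varepsilon\ge2$. There is $r>0$ such that, for all sufficiently large $N$, system (1) has at least $2^{rN}$ stable locked states on a nonempty open set of frequencies.*

The idea is to let two unequal clusters create a field in which further oscillators can lock at either of two phases. This last effect is known as multibranch entrainment [10,11].

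*Proof.* *Two clusters.* At $\cos\theta=-1/(1+4b^2)$ we have $w(\theta)=Q(b)/(1+4b^2)^2>0$. By continuity, we can choose $\theta$ such that $w(\theta)>0$ and

$$
\frac1{1+4b^2}<z<1,\qquad z:=-\cos\theta.
$$

Place fractions $p$ and $q=1-p$ of the oscillators at phases $\theta_1,\theta_2$ a distance $\theta$ apart, where

$$
pq=\frac1{2(1+z)(2-z)}<\frac14.
$$

The order parameters are

$$
R^2=1-2pq(1+z)=\frac{1-z}{2-z},\qquad |Z_2|^2=1-4pq(1-z^2)=\frac z{2-z}=1-2R^2.
$$

For two clusters, the numbers $e^{i\phi}-R$ are real multiples of each other, so (5) is an equality. It follows that $C=0$, and

$$
f(\psi)=\cos\psi\,(R-2bS\sin\psi),\qquad 4b^2S^2>R^2.
$$

Thus $f$ has four simple zeros. Its periodic antiderivative $F(\psi)=\langle\Gamma(\psi-\phi)\rangle$ has two local maxima and two local minima, and both maxima exceed both minima. Hence there are distinct phases $\theta_3,\theta_4$ with $F(\theta_3)=F(\theta_4)$ at which $f>0$. We also have $f(\theta_1),f(\theta_2)>0$, because $w(0)$ and $w(\theta)$ are positive.

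*Four clusters.* For fractions $\mu=(\mu_1,\dots,\mu_4)$, consider the equations

$$
\sum_{k=1}^4\mu_k\Gamma(\vartheta_j-\vartheta_k)+\Omega=F(\theta_j),\qquad j=1,\dots,4.
$$

At $\mu^0=(p,q,0,0)$ they are solved by $\vartheta_j=\theta_j$ and $\Omega=0$. The Jacobian $M$ with respect to $\vartheta$ is then block triangular, with eigenvalues $0$, $w(\theta)$, $f(\theta_3)$ and $f(\theta_4)$.

The zero eigenvalue is simple and has a constant eigenvector. After fixing $\vartheta_1=\theta_1$, the implicit function theorem therefore gives a nearby solution $(\vartheta,\Omega)$ for every $\mu$ near $\mu^0$.

*Counting.* Give $\lceil rN\rceil$ oscillators the frequency $F(\theta_3)=F(\theta_4)$. Give the others the frequencies $F(\theta_1)$ and $F(\theta_2)$ in the proportion $p:q$, up to rounding. For small $r$ and large $N$, every assignment of the first group to clusters 3 and 4 has $\mu$ near $\mu^0$. This yields $2^{\lceil rN\rceil}$ distinct locked states, in the frame rotating at the mean frequency $\Omega$.

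On vectors that are constant within clusters, the eigenvalues of $H$ are among those of $M$. On zero-sum vectors supported in cluster $j$, the eigenvalue is close to $f(\theta_j)$. So $H>0$, and Lemma 1 gives stability. All these states persist under small changes of the frequencies. ∎

#### 2. Weak negative adaptivity

Some adaptivity is still required, however large the network is. We have not optimized the constant.

**Proposition 4.** *If $0<b\le1/40$, then (1) has at most one stable locked state for all $N$, $\omega$ and $\varepsilon>0$.*

*Proof.* Suppose $H\ge0$. Then (8) gives $(2+b)R^2\ge1-b$, so $R\ge2/3$. Hence

$$
|f/R-\cos\psi|\le\tfrac32b,\qquad |f'/R+\sin\psi|\le3b,
$$

and (7) gives $|\phi_l|<2\pi/3$.

The bracket in (11) is still positive, so the proof of Lemma 3 applies, now with $|A|\le4b$ and $|\eta|\le\frac54b$. It follows that $|P-\sin\psi|\le5b$ and $|P'-\cos\psi|\le8b$. Therefore

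$$
(3P'f-f'P)/R\ge1-36.5\,b-51\,b^2>0,
$$

which gives $T<0$. Since $|aB|\le2b$, (14) gives $x\cdot\Phi>0$.

Finally, $\Phi=0$ implies $|\sin\phi_l|\le b$, so all phase differences are again below $\pi$. The uniqueness argument of Theorem 1 now applies to the solutions with $H>0$, and these include all stable states. ∎

## IV. Discussion

The two cusp points found by Jüttner and Martens [1] have different meanings for larger networks. The cusp at $a=1$ marks a limit that no choice of size or frequencies can improve. As $a$ passes it, the largest possible number of stable locked states jumps from $1$ to at least $2^{N-1}$. The cusp at $a=-1$ is not such a limit, at least when adaptation is fast.

The closest earlier results are two special cases of the uniqueness statement in Theorem 1. The case $a=0$ goes back to Aeyels and Rogge [4] and Mirollo and Strogatz [5]. The case $\omega=0$ with $0\le a<1$ follows from Theorem 4 of Criscitiello et al. [6], applied to the interaction $t+at^2/2$. Their proof uses the vanishing of the force on each oscillator, which fails for unequal frequencies. Lemma 2 uses only $H\ge0$.

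For the rule without offset, Bronski et al. [7] reduced locked states to those of the classical model by doubling the angles. The offset in (1) prevents this reduction, since both harmonics appear in (2). With the offset and on general graphs, Bačić et al. [8] gave sufficient conditions for locking, with stability when $w>0$ on every edge. They also observed numerically that adaptivity enlarges the locking range of a ring. For all-to-all coupling and $0\le a\le1$, Theorems 1 and 2 need no assumption on the phase differences.

Cestnik and Martens [12] studied a row-averaged approximation of (1) with symmetric phase distributions, and found only one-cluster locking for $|a|<1$. Theorem 3 uses an asymmetric distribution in the full model. Its mechanism is the multibranch entrainment of Daido [10], analyzed for two harmonics by Komarov and Pikovsky [11]. What is added here is a stable, fully locked realization for the explicit range $b_*<b<1$.

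Since $-H$ is the Jacobian of $\dot\phi=\omega-\Phi(\phi)$, the results also hold for the non-adaptive model with bi-harmonic coupling $\sin\theta+\frac a2\sin2\theta$. A nonnegative second harmonic thus cannot produce two stable locked states until it exceeds half the first.

Several questions remain. The results count locked states only, and drifting attractors may coexist with them, as they do for two oscillators [1]. Taken over all $N$, $\omega$ and $\varepsilon$, the infimum of the values $b$ that allow multistable locking lies in $[1/40,\,b_*]$; its exact value is open. Theorem 3 does not cover slow adaptation, such as the rate $\varepsilon=0.2$ used in Ref. [1]. Phase-lags and asymmetric rules in general make $H$ nonsymmetric, and would require a different argument.

## Appendix: Proof of Lemma 4

**Bounds on $\Lambda$.** Put $\rho=a(2R-1/R)$. By (6),

$$
R+aCn^3\ge R\,[1+\rho n^3],\qquad 0<nf\le R\,[1+ac/R-\rho(n-c)].
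$$

The first bracket is nondecreasing in $R$ and the second is nonincreasing. In their ratio we may therefore replace $R^2$ by the lower bounds $1/2$, $3/5$ and $2/3$ from Lemma 2. This gives, with positive denominators,

$$
\Lambda\ge\frac1{1+\sqrt2\,ac}\qquad(a\ge0),\tag{A1}
$$

$$
\Lambda-1\ge\frac{a(n^4+n^2-6)}{\sqrt{15}\,n+a(6-n^2)}\qquad(a\ge\tfrac13),\tag{A2}
$$

$$
\Lambda-1\ge\frac{a(n^4+n^2-4)}{\sqrt6\,n+a(4-n^2)}\qquad(a\ge\tfrac12).\tag{A3}
$$

In particular, $\Lambda\ge1/2$ for $a\le1/2$.

**Bounds on $\Pi$.** Put $D=2n^2-5$ and $Y=s\,[9+(n-1)^2]$. Using $\chi=s\,(2-\frac1{1+c})$ and $\chi'=2c-\frac1{1+c}$, we expand

$$
\Pi=n^2+2+\eta Y-AcD+(\Lambda-1)h.
$$

Note that $h>0$ and $0\le\chi\le Y$. If $\Lambda\ge1-\delta$ with $0\le\delta\le1$, it follows that

$$
\Pi\ge n^2+2-\delta-\eta_aY-Ac\,(D+\delta).\tag{A4}
$$

If $D\ge0$ and $\Lambda\ge1+\gamma D$ with $0\le\gamma\le1$, it follows that

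$$
\Pi\ge n^2+2-\eta_aY+D\big[\gamma(1-\tfrac65\eta_a)-4a(1-\gamma)c\big].\tag{A5}
$$

### 1. The range $D\le0$

Here $Y\le9.34\,s$. The tangent to the convex function $n^2=1/(1-s^2)$ at $s=1/\sqrt2$ gives $n^2+2\ge4\sqrt2\,s$. Hence

$$
\tfrac35Y\le5.61\,s<n^2+2.\tag{A6}
$$

*Case $a\le1/2$.* Take $\delta=1/2$. Since $\eta_a\le2/5$, (A4) and (A6) give

$$
\Pi\ge\tfrac13(n^2+2)-\tfrac12-Ac\,(D+\tfrac12).
$$

This is at least $1/2$ if $n^2\le9/4$. Otherwise $c\le2/3$, and it is at least $\frac{17}{12}-\frac12-\frac23>0$.

*Case $a\ge1/2$.* We have $\eta_a\le3/5$ and $n^4+n^2-4\ge3n^2-5$. If $3n^2\ge5$, then (A3) allows $\delta=0$, and (A6) gives $\Pi>0$.

Otherwise (A3) allows $\delta=(5-3n^2)/\sqrt6$. Then $D+\delta<0$, so

$$
\Pi\ge n^2+2-\delta-5.61\,s\ge n^2\big[2.18-5.61\,s(1-s^2)\big]>0,
$$

because $s(1-s^2)<0.385$.

### 2. The range $D>0$

Here $c<\sqrt{2/5}$. We shall use

$$
Y\le n^2+5,\qquad cD\le n^2/2.\tag{A7}
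$$

For the first bound, $s\le1-1/(2n^2)$ reduces the claim to $2n^2(5-2n)\le9+(n-1)^2$. The left side is at most $250/27$, and the right side exceeds $9.33$. The second bound is $2c-5c^3\le1/2$, which holds because the left side has maximum $\frac43\sqrt{2/15}$.

*Case $a\le1/3$.* By (A1) we may take $\delta=0.3$. With $\eta_a\le0.3$ and $A\le4/3$, (A4) and (A7) give

$$
\Pi\ge\frac{n^2}{30}+0.2-0.4c>0.
$$

*Case $1/3\le a\le1/2$.* We claim that $\gamma=a/2$ is allowed. By (A2), it suffices to show

$$
2(n^4+n^2-6)\ge D\,\big[\sqrt{15}\,n+a(6-n^2)\big].
$$

For $n^2\ge6$, this follows from $D\le n^3/2$. For $n^2\le6$, use $a\le1/2$ and $\sqrt{15}\,n\le\frac78(n^2+5)$. The difference of the two sides is then at least $(10n^4-87n^2+199)/8$, a quadratic in $n^2$ with negative discriminant.

In (A5) we now have $n^2+2-\eta_aY\ge\frac35n^2$. The bracket is at least

$$
\frac a4-2a(2-a)c\ \ge\ -\frac32\max\Big\{c-\frac3{40},\,0\Big\}.
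$$

Moreover, $D=n^2(2-5c^2)\le4n^2(0.7-c)$ and $4(0.7-c)(c-\frac3{40})\le(\frac58)^2$. Therefore

$$
\Pi\ge n^2\Big[\frac35-\frac32\Big(\frac58\Big)^2\Big]>0.
$$

*Case $a\ge1/2$.* We claim that $\gamma=a$ is allowed. Put $y=n^2-4$, so that $D=2y+3$ and $\sqrt6\,n\le\frac52n\le5+\frac58y$. Then

$$
n^4+n^2-4-D\big[\sqrt6\,n+a(4-n^2)\big]\ge1+\big(3a-\tfrac{23}8\big)y+\big(2a-\tfrac14\big)y^2.
$$

The right side is positive, since $(3a-\frac{23}8)^2<3\le8a-1$. The claim follows from (A3).

Inserting $\gamma=a$ and (A7) into (A5) gives

$$
(1+a)\Pi\ge(1-a)(n^2+2)+a(1.4-0.44a)D-4a(1-a^2)\,cD.
$$

Finally, use $n^2\ge2cD$, $D\ge\frac32cD$ and $1.4-0.44a\ge0.96$ to obtain

$$
(1+a)\Pi\ge cD\,(2-4.56a+4a^3).
$$

The cubic is smallest at $a=\sqrt{0.38}$, where it exceeds $0.12$. Hence $\Pi>0$ in every case. ∎
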